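# Learning Ferromagnetic Restricted Boltzmann Machines in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Bresler, Koehler and Moitra showed that a ferromagnetic Restricted Boltzmann Machine (RBM) with $n$ observed nodes, bounded degree and bounded interaction strengths can be learned from $O(\log n)$ samples in time $\tilde O(n^2)$. We reduce the time to $O(n^{1.59})$, and more precisely to $O(n^{2\omega/3+\eta})$ for any $\eta>0$, where $\omega$ is the exponent of matrix multiplication. The number of samples remains $O(\log n)$. The exponent does not depend on the degree or the temperature, no decay of correlations is assumed, and the external fields may have arbitrary signs. The result extends to ferromagnetic Ising models with more general latent structure. Any exponent below $2\omega/3$ would carry over to the light bulb problem.

## 1 Introduction

### 1.1 Background

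An RBM is an Ising model on a bipartite graph, with $n$ observed spins on one side and latent spins on the other. Summing out a latent node of degree $d$ leaves an interaction of order $d$ among its neighbors. General algorithms for Markov random fields (MRFs) therefore learn an RBM in time $n^{O(d)}$ [HKM17, KM17]. Bresler, Koehler and Moitra [BKM19] proved that this is unavoidable if sparse parity with noise is hard.

Their main theorem is that ferromagnetic RBMs escape this obstacle. If interactions and fields are nonnegative, a greedy algorithm finds the two-hop neighborhood of every observed node, and then the induced MRF, in time $\tilde O(n^2)$ from $O(\log n)$ samples. Goel [Goe19] allowed fields of arbitrary sign by running a greedy algorithm on conditional covariances. Later algorithms treat other families of RBMs with larger exponents [BB20, GKK20].

The quadratic cost comes from comparing every node with every other node. It is also present in the standard algorithms for fully observed Ising models [Bre15, VMLC16, KM17]. Yet the simplest instance can be solved faster. In the *light bulb problem* [Val88], all variables are independent except for one correlated pair. G. Valiant [Val15] found that pair in time $O(n^{1.62})$, and Karppa, Kaski and Kohonen [KKK18] lowered the exponent to $2\omega/3+\eta$ (see also [Alm19]). Bresler [Bre15] suggested that such ideas might speed up the learning of graphical models.

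There are two difficulties. First, these algorithms pay for every pair whose correlation exceeds a small background level, and a ferromagnet at low temperature can have $\Omega(n^2)$ such pairs. Second, closest-pair algorithms that work on all inputs have exponents that approach $2$ as the required accuracy increases [ACW16], and this is necessary under the Strong Exponential Time Hypothesis [Rub18]. This leaves the following question: *can ferromagnetic RBMs be learned in time $O(n^c)$ for one constant $c<2$, at every degree and every temperature?*

### 1.2 Our Results

We show that they can. Below, $\alpha$ is a lower bound on the nonzero interactions, $\beta$ is an upper bound on the total weight at a node, and $D\le(\beta/\alpha)^2$ bounds the two-hop degree.

**Theorem 1.1 (Informal).** *Fix $\eta>0$. The two-hop neighborhoods of a ferromagnetic RBM with arbitrary external fields can be recovered in time $f(\alpha,\beta,\eta)\,n^{2\omega/3+\eta}$ from $\mathrm{poly}(e^\beta/\alpha)\,(\log n+2^D)$ samples. The induced MRF can be learned to any fixed coefficientwise accuracy with the same dependence on $n$.*

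The formal versions are Theorem 5.2 and Corollary 5.4. Since $\omega<2.372$ [ADV+25], the time is $O(n^{1.59})$. The coefficient of $\log n$ for recovering the neighborhoods is a polynomial of degree $O(\eta^{-2})$. For comparison, this coefficient is exponential in $D$ in [BKM19] and doubly exponential in $\beta$ in [Goe19].

The starting point is that a greedy algorithm does not need a nearly optimal step. Suppose that some variable has conditional covariance $\rho$ with $X_u$, and we condition instead on one whose covariance is only $\rho^{100}$. The conditional variance of $X_u$ still drops by a constant, so the process still stops after a constant number of rounds. The many weakly correlated pairs of a low-temperature model thus become acceptable answers. We show that this relaxed search can be done for all nodes at once, with no assumption on the input.

**Theorem 1.2 (Informal).** *Fix $\rho,\eta>0$, and take two lists of $n$ bounded vectors of dimension $O(\log n)$. In time $O(n^{2\omega/3+\eta})$ one can find a partner of absolute correlation at least $\rho^{O(\eta^{-2})}$ for every vector in the first list that has a partner of absolute correlation at least $\rho$ in the second.*

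This is Theorem 4.2. Its proof removes vectors with many partners in stages, until the correlated pairs that remain are sparse enough to be listed.

The learning algorithm does not use bipartiteness. For general ferromagnetic Ising models with latent variables, [BKM19] assume bounded Markov blankets, short latent paths and a lower bound on the interactions. Theorem 5.2 recovers the blankets under these assumptions. To learn the conditional distributions we need less.

**Theorem 1.3 (Informal).** *Consider a ferromagnetic Ising model with latent variables and bounded total weight at each node. Suppose that its Markov blankets have bounded size, or that it has bounded degree and its latent subgraph has bounded susceptibility. Then the conditional law of every observed spin given the others can be learned to any fixed uniform accuracy from $O(\log n)$ samples in time $O(n^{2\omega/3+\eta})$.*

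This follows from Theorem 5.5 and Proposition 5.6. Finally, the light bulb problem is an RBM with one latent node, so the exponent in Theorem 1.1 cannot be lowered without also lowering it for that problem (Proposition 6.1).

Several ingredients come from earlier work. Greedy conditioning with a bounded potential is due to Bresler [Bre15]. Conditional covariance as the statistic for RBMs, and its lower bound for two-hop neighbors, are due to Goel [Goe19]. Lemma 4.1 combines the amplification and aggregation of [Val15], the fast aggregation of [KKK18], and the hashing and bit tests used to find heavy hitters [CCF02, CM05, Pag13]. The relaxed search is a form of the approximate inner product join of [APRS16]. Our contributions are the removal of all sparsity assumptions at exponent $2\omega/3$, and the resulting learning algorithms.

### 1.3 Further Discussion

The improvement is asymptotic in $n$. It uses fast matrix multiplication, and the factor $f$ is far larger than the singly exponential factor in the running time of [BKM19]. With the sample size of Theorem 1.1, the fast algorithm takes over from exhaustive search only when $\log n\ge\exp(\mathrm{poly}(e^\beta/\alpha))$. It can be used for every $n$ if one takes $\exp(\mathrm{poly}(e^\beta/\alpha))$ additional samples. We do not know whether the exponent $2\omega/3$ can be reached with a singly exponential $f$.

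## 2 Preliminaries

Throughout, $n\ge2$, $0<\alpha\le\beta$ and $\delta\in(0,1/2]$. Logarithms are natural, and time is counted in arithmetic operations.

**Definition 2.1.** An *Ising model with latent variables* has node set $V=[n]\cup H$ and distribution
$$\Pr(\sigma)\propto\exp\Big(\sum_{\{a,b\}}J_{ab}\sigma_a\sigma_b+\sum_a h_a\sigma_a\Big),\qquad \sigma\in\{\pm1\}^V .$$
Only $X=\sigma_{[n]}$ is observed. The edges are the pairs with $J_{ab}\ne0$. The model is *ferromagnetic* if $J\ge0$; unlike [BKM19], we put no sign condition on $h$. It has *width* at most $\beta$ if $\sum_b|J_{ab}|+|h_a|\le\beta$ for all $a$. It is *$(\alpha,\beta)$-nondegenerate* if in addition $|J_{ab}|\ge\alpha$ on every edge. It is an *RBM* if every edge joins $[n]$ to $H$.

**Definition 2.2.** A *latent path* is a path whose interior nodes all lie in $H$. For $u\in[n]$, let $N(u)$ be the set of other observed nodes joined to $u$ by a latent path.

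In an RBM, $N(u)$ is the two-hop neighborhood. In general, $X_u$ is independent of the remaining observed spins given $X_{N(u)}$.

**Definition 2.3.** The *potential* of the induced MRF is the multilinear polynomial $F$ with $F(0)=0$ and $\Pr(X=x)\propto e^{F(x)}$. We write $\partial_u$ for the derivative in $x_u$ and put $f_u=\partial_uF$. Thus $\mathbb E[X_u\mid X_{[n]\setminus\{u\}}]=\tanh f_u(X)$.

**Definition 2.4.** The *average conditional covariance* is
$$\Gamma(u,v\mid S)=\mathbb E\,\mathrm{Cov}(X_u,X_v\mid X_S)=\mathbb E\big[(X_u-\mathbb E[X_u\mid X_S])X_v\big].$$
We write $\hat\Gamma$, $\hat{\mathbb E}$ and $\widehat\Pr$ for the corresponding quantities under the empirical distribution of $M$ samples.

We use two standard forms of the FKG inequality [FKG71]. In a ferromagnetic model, increasing functions have nonnegative covariance. Also, the conditional expectation of an increasing function given some of the spins is increasing in those spins.

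Conditioning on spins preserves ferromagneticity and the width bound. Put
$$\kappa=e^{-2\beta},\qquad q=(1+e^{2\beta})^{-1}.$$
At width at most $\beta$, the mean of a spin given any other spins lies in $[-\tanh\beta,\tanh\beta]$. Hence each of its values has conditional probability at least $q$, its conditional variance is at least $\kappa$, and $|f_u|\le\beta$. Note also that $\tanh'\ge\kappa$ on $[-\beta,\beta]$.

Finally, fix $\eta\in(0,1/2]$ and set
$$\omega'=\omega+\eta/2\le3,\qquad K=\lceil4/\eta\rceil+1,\qquad \gamma=\frac{2\omega'}3\cdot\frac K{K-1}.$$
Then $4/3<\gamma<2\omega/3+\eta$, and two $m\times m$ matrices can be multiplied in time $O(m^{\omega'})$. Constants in running times may depend on $\eta$.

## 3 Conditional Covariances in Ferromagnetic Models

We first show that no conditioning can hide a short latent path. For RBMs this is Goel's lemma [Goe19], with a different constant. We include a short proof.

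**Lemma 3.1.** *In an $(\alpha,\beta)$-nondegenerate ferromagnetic model, let observed nodes $u\neq v$ be joined by a latent path with at most $L$ edges. Then for every $S\subseteq[n]\setminus\{u,v\}$,*
$$\Gamma(u,v\mid S)\ge\kappa(\kappa\alpha)^L .$$

*Proof.* Condition on any value of $X_S$ and work in the resulting model, which still contains the path. Let $a\ne v$ lie on the path, and let $a'$ be the next node towards $v$. Conditioning on all spins other than $\sigma_a$ gives
$$\mathrm{Cov}(\sigma_a,\sigma_v)=\mathrm{Cov}(g,\sigma_v),\qquad g=\tanh\Big(h_a+\sum_bJ_{ab}\sigma_b\Big).$$
The function $g-\kappa\alpha\sigma_{a'}$ is increasing. By FKG, $\mathrm{Cov}(\sigma_a,\sigma_v)\ge\kappa\alpha\,\mathrm{Cov}(\sigma_{a'},\sigma_v)$. Iterate along the path, and use $\mathrm{Var}(\sigma_v)\ge\kappa$ and $\kappa\alpha\le1$. ∎

The next bound needs no lower bound on the interactions.

**Lemma 3.2.** *In a ferromagnetic model of width at most $\beta$, let $u\ne v$ and $S\subseteq[n]\setminus\{u,v\}$. Then $\partial_vf_u\ge0$ on $\{\pm1\}^n$, and $\Gamma(u,v\mid S)\ge\kappa^2\,\mathbb E\,\partial_vf_u(X)$.*

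*Proof.* By FKG, $\tanh f_u$ is increasing, which is the first claim. Let $R=[n]\setminus\{u,v\}$. The functions $\mathbb E[X_u\mid X_R]$ and $\mathbb E[X_v\mid X_R]$ are increasing, so their covariance given $X_S$ is nonnegative. The law of total covariance gives $\Gamma(u,v\mid S)\ge\Gamma(u,v\mid R)$. Writing $f_u^\pm$ for $f_u$ with $x_v=\pm1$, we have
$$\mathrm{Cov}(X_u,X_v\mid X_R)=\mathrm{Var}(X_v\mid X_R)\,\frac{\tanh f_u^+-\tanh f_u^-}2\ge\kappa^2\partial_vf_u .$$
Taking expectations finishes the proof. ∎

Our conditioning sets will depend on the data, so we need estimates that hold for all small sets at once. Let $\mathcal E(k,t)$ be the event that, for every $W\subseteq[n]$ with $|W|\le k$, the empirical and true laws of $X_W$ are within $t$ in $\ell_1$ distance.

**Lemma 3.3.** *If $M\ge2t^{-2}(2^k+k\log n+\log(1/\delta))$, then $\mathcal E(k,t)$ has probability at least $1-\delta$. On this event, $|\hat\Gamma(u,v\mid S)-\Gamma(u,v\mid S)|\le4t$ whenever $|S|\le k-2$.*

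*Proof.* The $\ell_1$ distance is twice the largest value of $\widehat\Pr(A)-\Pr(A)$ over events $A$ determined by $X_W$. There are at most $n^k$ nonempty sets $W$, with at most $2^{2^k}$ events each. By Hoeffding's inequality, each difference exceeds $t/2$ with probability at most $e^{-Mt^2/2}$. A union bound gives the first claim.

For a nonnegative array $p=(p_{ab})_{a,b=\pm1}$, let
$$\psi(p)=\sum ab\,p_{ab}-\frac{(\sum a\,p_{ab})(\sum b\,p_{ab})}{\sum p_{ab}},\qquad\psi(0)=0 .$$
Then $\Gamma(u,v\mid S)$ is the sum over $x$ of $\psi$ applied to the array $\Pr(X_S=x,X_u=a,X_v=b)$. The function $\psi$ is continuous. Away from the origin, $\partial\psi/\partial p_{ab}=(a-\bar a)(b-\bar b)$, where $\bar a,\bar b\in[-1,1]$ are the means under the normalized array. So $\psi$ is $4$-Lipschitz in $\ell_1$, and the second claim follows. ∎

## 4 Finding a Correlated Partner for Every Vector

In this section the input is arbitrary. We are given *rows* $a_i\in[-1,1]^M$ and *columns* $b_j\in[-1,1]^M$, at most $n$ of each. Inner products $\langle\cdot,\cdot\rangle$ are divided by the dimension. We call $(i,j)$ a *$\rho$-pair* if $|\langle a_i,b_j\rangle|\ge\rho$.

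Let $\Lambda=\lceil C_0\log(n/\delta)\rceil$, where $C_0$ is a large absolute constant. The notation $\tilde O$ hides powers of $\Lambda$. "With high probability" means with failure probability $n^{O(1)}e^{-\Omega(\Lambda)}$.

We begin with the case where correlated pairs are sparse.

**Lemma 4.1.** *Let $\rho\in(0,1/2]$. Suppose that there are at most $2\Lambda n^{4/3}$ $\rho^K$-pairs, and that each row and each column lies in at most $n^{2/3}$ of them. Then, with high probability, all $\rho$-pairs can be listed in time $\tilde O(Mn^{4/3}+\rho^{-12}n^\gamma)$.*

*Proof.* **Amplification.** Let $p$ be the least positive integer with $\rho^{p(K-1)}\le1/(\Lambda n^{1/6})$. Set
$$\theta=\rho^p,\qquad\nu=\frac\theta{\Lambda n^{1/6}},\qquad\ell=\lceil\Lambda\nu^{-2}\rceil .$$
Then $p=O(\Lambda)$ and $\theta^K\le\nu\le\theta/2$. Minimality of $p$ gives $\theta\ge\rho(\Lambda n^{1/6})^{-1/(K-1)}$. Therefore
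$$\Lambda^3n^{1/3}\le\ell\le\tilde O\big(\rho^{-2}n^{K/(3(K-1))}\big).\tag{1}$$

We construct vectors $\tilde a_i,\tilde b_j\in\{\pm1\}^\ell$. For each $t\in[\ell]$, draw $p$ independent uniform coordinates from $[M]$, shared by all vectors. Let $\tilde a_i(t)$ be an independent random sign whose mean is the product of the entries of $a_i$ at these coordinates. Define $\tilde b_j(t)$ in the same way.

The products $\tilde a_i(t)\tilde b_j(t)$ are independent over $t$ and have mean $\langle a_i,b_j\rangle^p$. By Hoeffding's inequality, with high probability $|\langle\tilde a_i,\tilde b_j\rangle-\langle a_i,b_j\rangle^p|\le\nu$ for all $i,j$. Assume this, and put $k_{ij}=\langle\tilde a_i,\tilde b_j\rangle^2$. Call a pair *light* if it is not a $\rho^K$-pair. Then
$$k_{ij}\ge\theta^2/4\ \text{ for $\rho$-pairs},\qquad k_{ij}\le4\nu^2\ \text{ for light pairs}.\tag{2}$$

**One trial.** Let $B=\lceil\Lambda n^{2/3}\rceil$. Place each row in one of $B$ row buckets and each column in one of $B$ column buckets, independently and uniformly. A *cell* consists of a row bucket $R$ and a column bucket $Q$. Give the rows and columns independent uniform signs $\zeta_i$ and $\zeta'_j$.

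Label each pair by the concatenated binary indices of its row and column. A label has $2\lceil\log_2n\rceil\le\Lambda$ bits. For every cell and every bit position $r$, compute
$$Z_r(R,Q)=\sum\zeta_i\zeta'_jk_{ij},$$
where the sum is over the pairs in $R\times Q$ whose label has a $1$ in position $r$. For each cell, form the string whose bit $r$ is $1$ exactly when $|Z_r(R,Q)|\ge\theta^2/8$. If this string labels a pair, compute the original inner product of that pair, and report it if it is a $\rho$-pair.

**Correctness.** Fix a $\rho$-pair $(i,j)$. Another pair lands in its cell with probability $1/B$ if the two share a row or column, and with probability $1/B^2$ otherwise. So the probability that the cell contains another $\rho^K$-pair is at most
$$\frac{2n^{2/3}}B+\frac{2\Lambda n^{4/3}}{B^2}\le\frac4\Lambda .$$

Let $Y_r$ be the contribution of the light pairs to $Z_r$ in this cell. The products $\zeta_{i'}\zeta'_{j'}$ are orthonormal and independent of the buckets. By (2),
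$$\mathbb EY_r^2\le\Big(\frac{2n}B+\frac{n^2}{B^2}\Big)16\nu^4\le48n^{2/3}\nu^4=\frac{48\theta^4}{\Lambda^4}.$$
By Markov's inequality and a union bound, $|Y_r|<\theta^2/8$ for all $r$, except with probability $3072/\Lambda^3$.

For $\Lambda\ge32$, both good events hold with probability at least $1/2$. In that case $Z_r=Y_r$ at the zeros of the label of $(i,j)$, and $Z_r=\pm k_{ij}+Y_r$ at its ones. By (2), the label is read correctly. We run $\Lambda$ independent trials, so with high probability every $\rho$-pair is reported.

**Running time.** Fix a trial and a position $r$. If $r$ is a row position, discard the rows with a $0$ there. Otherwise discard such columns. Form the $\ell\times\ell$ matrices
$$A_R=\sum_{i\in R}\zeta_i\tilde a_i\tilde a_i^{\mathsf T},\qquad A'_Q=\sum_{j\in Q}\zeta'_j\tilde b_j\tilde b_j^{\mathsf T}.$$
Then $Z_r(R,Q)=\ell^{-2}\,\mathrm{tr}(A_RA'_Q)$.

Each $A_R$ is the product of an $\ell\times|R|$ matrix and an $|R|\times\ell$ matrix, and so takes $\lceil|R|/\ell\rceil$ square products of order $\ell$. Over all row buckets this is at most $B+n/\ell\le2\ell^2$ products, by (1). The columns are treated in the same way. The cost is $O(\ell^{2+\omega'})\le O(\ell^{2\omega'})$.

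Now flatten these matrices into vectors of length $\ell^2$. All $B^2$ traces are the entries of a single product of a $B\times\ell^2$ matrix and an $\ell^2\times B$ matrix. Since $B\le\ell^2$, this also costs $O(\ell^{2\omega'})$, which is $\tilde O(\rho^{-12}n^\gamma)$ by (1).

There are at most $\Lambda^2$ choices of trial and position. Amplification costs $O(n\ell p)\le\tilde O(\ell^4)$. Checking the decoded pairs costs $\tilde O(MB^2)=\tilde O(Mn^{4/3})$. ∎

Without sparsity there may be too many pairs to list. But we need only one partner per row, and a row with many partners is easy to satisfy.

**Theorem 4.2.** *Let $\rho\in(0,1/2]$ and let $a_1,\dots,a_n,b_1,\dots,b_n\in[-1,1]^M$ be arbitrary. There is a randomized algorithm with running time $\tilde O(Mn^{4/3}+\rho^{-12K}n^\gamma)$ that returns, for each row $i$, either $\bot$ or an index $j\ne i$ with*
$$|\langle a_i,b_j\rangle|\ge\rho^{K^2}.$$
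*With probability at least $1-\delta$, every row $i$ that receives $\bot$ satisfies $|\langle a_i,b_j\rangle|<\rho$ for all $j\ne i$.*

*Proof.* First ignore the condition $j\ne i$. A row is *open* until we find a $\rho^{K^2}$-pair containing it. At that point we record the answer and remove the row.

**Step 1: rows with many partners.** Draw $\lceil\Lambda n^{1/3}\rceil$ uniform columns and compare them with every row. A row lying in at least $n^{2/3}$ $\rho^{K^2}$-pairs stays open with probability at most $e^{-\Lambda}$. So, with high probability, every open row now lies in fewer than $n^{2/3}$ such pairs.

**Step 2: columns with many partners.** Process the columns in turn. When column $j$ is reached, let $d_j$ be the number of open rows that form a $\rho^{K^2}$-pair with it. Draw $\lceil\Lambda n^{1/3}\rceil$ fresh uniform indices from $[n]$ and count the draws that are such rows. If the count is at least $\Lambda/2$, *scan* the column by comparing it with every open row. A scan closes $d_j$ rows.

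Given the past, the count is binomial. Its mean is at least $\Lambda$ if $d_j\ge n^{2/3}$, and at most $\Lambda/4$ if $d_j\le n^{2/3}/8$. By Chernoff bounds, with high probability all columns of the first kind are scanned and none of the second kind are. Each row closes only once, so there are at most $8n^{1/3}$ scans.

Steps 1 and 2 take time $\tilde O(Mn^{4/3})$. After them, the bipartite graph of $\rho^{K^2}$-pairs between open rows and columns has maximum degree at most $n^{2/3}$. It may still have $n^{5/3}$ edges, which is too many for Lemma 4.1.

**Step 3: rows with moderately many partners.** Draw $\lceil\Lambda n^{2/3}\rceil$ uniform columns and discard repeats. By the degree bound, they form at most $2\Lambda n^{4/3}$ $\rho^{K^2}$-pairs with open rows. So Lemma 4.1, with $\rho^K$ in place of $\rho$, lists all $\rho^K$-pairs between the open rows and these columns. Close every row that appears in the list.

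A row lying in at least $n^{1/3}$ $\rho^K$-pairs is missed by the sample with probability at most $e^{-\Lambda}$. So, with high probability, at most $n^{4/3}$ $\rho^K$-pairs remain between the open rows and all $n$ columns.

**Step 4: the remaining rows.** Every $\rho^K$-pair is a $\rho^{K^2}$-pair, so the degree bound still applies. Lemma 4.1 now lists all $\rho$-pairs between the open rows and all columns. Close the rows that appear, and return $\bot$ for the others.

To enforce $j\ne i$, run this procedure once for each bit position $r$ of an index and each $c\in\{0,1\}$. In that run, replace by zero every row whose bit $r$ differs from $c$ and every column whose bit $r$ equals $c$. Each pair with $i\ne j$ survives in some run, and no diagonal pair survives in any. A row receives $\bot$ only if it does so in every run.

We stop any run that exceeds the time bound. For $C_0$ large enough, the total failure probability is at most $\delta$. ∎

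## 5 A Subquadratic Greedy Algorithm for Learning Ferromagnetic RBMs

### 5.1 Growing All Conditioning Sets at Once

Given $\tau\in(0,1]$, put
$$s=s(\tau)=\big\lceil(4/\tau)^{2K^2}\big\rceil=(4/\tau)^{O(\eta^{-2})}.$$
We identify a function of $X$ with the vector of its values on the $M$ samples.

**Algorithm 1: BatchGreedy$(\tau)$**

1. Set $S_u=\emptyset$ for all $u\in[n]$, and mark all nodes active.
2. While some node is active:
   - Put $a_u=\frac12(X_u-\hat{\mathbb E}[X_u\mid X_{S_u}])$ for active $u$, and $a_u=0$ otherwise. Put $b_v=X_v$ for all $v$.
   - Apply Theorem 4.2 with $\rho=\tau/4$ and failure probability $\delta/(s+1)$.
   - If an active node $u$ receives an index $v$, add $v$ to $S_u$. If it receives $\bot$, mark it inactive.
3. Return the sets $S_u$.

**Lemma 5.1.** *On any $M$ points of $\{\pm1\}^n$, BatchGreedy returns sets $S_u\subseteq[n]\setminus\{u\}$ of size at most $s$, in time*
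$$s\,\big(Mn^{4/3}+(4/\tau)^{12K}n^\gamma\big)\log^{O(1)}(ns/\delta).$$
*With probability at least $1-\delta$, we have $|\hat\Gamma(u,v\mid S_u)|<\tau/2$ for all $u\ne v$.*

*Proof.* For active $u$ we have $a_u\in[-1,1]^M$ and $\langle a_u,b_v\rangle=\frac12\hat\Gamma(u,v\mid S_u)$. Consider the potential
$$\Phi_u(S)=\hat{\mathbb E}\big(X_u-\hat{\mathbb E}[X_u\mid X_S]\big)^2\in[0,1].$$
Let $c=\hat\Gamma(u,v\mid S)$. The predictor $\hat{\mathbb E}[X_u\mid X_S]+cX_v$ depends only on $X_{S\cup\{v\}}$, and its empirical squared error is $\Phi_u(S)-c^2$. Conditional expectation minimizes this error, so $\Phi_u(S\cup\{v\})\le\Phi_u(S)-c^2$.

Each index added to $S_u$ has $c^2\ge4\rho^{2K^2}\ge1/s$. Hence $|S_u|\le s$, and there are at most $s+1$ rounds. We maintain the partition of the samples by the value of $X_{S_u}$, so updating all the vectors $a_u$ costs $O(Mn)$ per round. The time bound and the last claim now follow from Theorem 4.2 and a union bound over the rounds. ∎

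The potential argument takes place entirely in the empirical distribution. The small correlations used to make progress may be sampling noise. Only the stopping condition has to be transferred to the true distribution.

### 5.2 Learning the Neighborhoods

**Theorem 5.2.** *Let $D,L\ge1$. Consider an $(\alpha,\beta)$-nondegenerate ferromagnetic model in which, for each $u$, we have $|N(u)|\le D$ and every member of $N(u)$ is joined to $u$ by a latent path with at most $L$ edges. Let $\tau=\kappa(\kappa\alpha)^L$ and $s=s(\tau)$. Given these parameters and*
$$M=O\Big(\tau^{-2}\big((s+D)\log n+2^D+\log(1/\delta)\big)\Big)$$
*independent samples, one can recover every $N(u)$ exactly, with probability at least $1-\delta$, in time*
$$f(\tau,D,\eta)\;n^{2\omega/3+\eta}\,\log^{O(1)}(2/\delta).$$
*In particular, this holds for every $(\alpha,\beta)$-nondegenerate ferromagnetic RBM, with $L=2$ and $\tau=\alpha^2e^{-6\beta}$.*

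*Proof.* We use two facts about a set $S\subseteq[n]\setminus\{u,v\}$.

- If $v\in N(u)$, then $\Gamma(u,v\mid S)\ge\tau$, by Lemma 3.1.
- If $N(u)\subseteq S$, then $\Gamma(u,v\mid S)=0$, by conditional independence.

Suppose first that $\log n\ge2^s$. By Lemma 3.3, the event $\mathcal E(s+2,\tau/16)$ has probability at least $1-\delta/2$. On it, all estimates $\hat\Gamma(u,v\mid S)$ with $|S|\le s$ are accurate to $\tau/4$. Run BatchGreedy with failure probability $\delta/2$.

If some $v\in N(u)$ were missing from $S_u$, the first fact would give $\hat\Gamma(u,v\mid S_u)\ge3\tau/4$, contradicting Lemma 5.1. So $N(u)\subseteq S_u$. Output
$$\{v\in S_u:\ |\hat\Gamma(u,v\mid S_u\setminus\{v\})|\ge\tau/2\}.$$
By the two facts, this set is $N(u)$. The pruning costs $O(s^2Mn)$. Since $4/3<\gamma<2\omega/3+\eta$, the powers of $\log n$ in Lemma 5.1 are absorbed into the stated bound.

Suppose now that $\log n<2^s$. The event $\mathcal E(D+2,\tau/16)$ has probability at least $1-\delta$. Declare that $v\in N(u)$ exactly when $|\hat\Gamma(u,v\mid S)|\ge\tau/2$ for every $S\subseteq[n]\setminus\{u,v\}$ of size at most $D$. This is correct by the same two facts, taking $S=N(u)$ when $v\notin N(u)$. The time is $O(DMn^{D+2})$. In this case $n$ is bounded in terms of $\tau$ and $\eta$, so the factor $n^{D+2}$ is absorbed into $f$. ∎

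Reversing the signs of some spins does not change $|\Gamma|$. The theorem therefore also covers every model that becomes ferromagnetic after such a reversal, including the locally consistent RBMs of [Goe19].

### 5.3 Learning the Induced MRF

Call $S\subseteq[n]\setminus\{u\}$ a *$\xi$-blanket* of $u$ if $|f_u(x)-f_u(x')|\le\xi$ whenever $x,x'\in\{\pm1\}^n$ agree on $S$. The set $N(u)$ is a $0$-blanket.

**Lemma 5.3.** *Suppose that the width is at most $\beta$, and that for each $u$ we are given a $\xi$-blanket $S_u$ of size at most $k$. Let $\varepsilon\in(0,1]$. On the event $\mathcal E(k+1,\varepsilon q^{k+1}/2)$, we can compute in time $2^{O(k)}Mn$ functions $\hat f_u$ and a multilinear polynomial $\hat F$ such that*

1. *$\|\hat f_u-f_u\|_\infty\le\xi+\varepsilon$ for all $u$;*
2. *each coefficient of $\hat F$ is within $\xi+\varepsilon$ of that of $F$, and $\|\hat F-F\|_\infty\le n(\xi+\varepsilon)$.*

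*Proof.* Let
$$g_u(x)=\frac12\log\frac{\Pr(X_u=1,\ X_{S_u}=x_{S_u})}{\Pr(X_u=-1,\ X_{S_u}=x_{S_u})},$$
and let $\hat f_u$ be its empirical version. The value $\tanh g_u(x)$ is an average of $\tanh f_u(x')$ over points $x'$ that agree with $x$ on $S_u$. So $\|g_u-f_u\|_\infty\le\xi$.

Both probabilities are at least $q^{k+1}$, so each is estimated within a factor $1\pm\varepsilon/2$. Hence $\|\hat f_u-g_u\|_\infty\le\operatorname{artanh}(\varepsilon/2)\le\varepsilon$. This proves the first claim.

By multilinearity,
$$F(x)=\sum_ux_u\,f_u(x_1,\dots,x_{u-1},0,\dots,0).$$
Define $\hat F$ by the same formula, using the multilinear extensions of the $\hat f_u$. Each coefficient of $\hat F-F$ is a Fourier coefficient of a single $\hat f_u-f_u$. Fourier coefficients, and values on $[-1,1]^n$, are bounded by the supremum norm on the cube. This proves the second claim. ∎

Applying the lemma to the sets $N(u)$ and using Lemma 3.3 gives the following.

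**Corollary 5.4.** *In the setting of Theorem 5.2, with probability at least $1-2\delta$, every $f_u$ and every coefficient of $F$ can be learned to within $\varepsilon$. This takes $M'=e^{O((1+\beta)D)}\varepsilon^{-2}\log(n/\delta)$ further samples and $2^{O(D)}M'n$ further time.*

### 5.4 General Latent Structure

We now drop the lower bound $\alpha$ and the bound on path lengths. We also allow blankets that are only approximate.

**Theorem 5.5.** *Let $\varepsilon\in(0,1]$ and $D\ge1$. Consider a ferromagnetic model of width at most $\beta$ in which every observed node has an unknown $\varepsilon$-blanket of size at most $D$. There is a constant $C=C(\beta,D,\varepsilon,\eta)$ such that, with probability at least $1-\delta$, every $f_u$ (in supremum norm) and every coefficient of $F$ can be learned to within $4\varepsilon$ from $C\log(n/\delta)$ samples in time $Cn^{2\omega/3+\eta}\log^{O(1)}(2/\delta)$.*

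*Proof.* Set $\tau=\kappa^2q^D\varepsilon/(2D)$, $s=s(\tau)$ and $t=\min(\tau/16,\varepsilon q^{s+1}/2)$. Take enough samples for $\mathcal E(s+2,t)$ to hold with probability at least $1-\delta/2$, and run BatchGreedy with failure probability $\delta/2$. By Lemma 5.3, it suffices to show that each $S_u$ is a $3\varepsilon$-blanket.

Let $T$ be an $\varepsilon$-blanket of $u$ with $|T|\le D$, and let $v\in T\setminus S_u$. By Lemmas 5.1 and 3.3, $\Gamma(u,v\mid S_u)\le\tau$. Lemma 3.2 then gives $\mathbb E\,\partial_vf_u\le\tau/\kappa^2$.

Every value of $X_T$ has probability at least $q^D$ given the other observed spins, and $\partial_vf_u\ge0$. Therefore
$$\mathbb E\sum_{v\in T\setminus S_u}\ \sum_{y\in\{\pm1\}^T}\partial_vf_u(y,X_{[n]\setminus T})\le\frac{D\tau}{q^D\kappa^2}=\frac\varepsilon2 .$$
Fix a value $z$ of $X_{[n]\setminus T}$ at which the double sum is at most $\varepsilon/2$.

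Suppose that $x$ and $x'$ agree on $S_u$. We can pass from $(x_T,z)$ to $(x'_T,z)$ by flipping distinct coordinates $v\in T\setminus S_u$. Each flip changes $f_u$ by $2\partial_vf_u(y,z)$ in absolute value, for some $y$. So $|f_u(x_T,z)-f_u(x'_T,z)|\le\varepsilon$. Since $T$ is an $\varepsilon$-blanket, these two values are within $\varepsilon$ of $f_u(x)$ and $f_u(x')$ respectively. Thus $|f_u(x)-f_u(x')|\le3\varepsilon$. ∎

The hypothesis holds for every $\varepsilon$ when $|N(u)|\le D$. It can also hold when the latent nodes form one large component. For $a,b\in H$, let $G_{ab}$ be the expectation of $\sigma_a\sigma_b$ in the zero-field model on the subgraph induced by $H$. The *latent susceptibility* is $\max_a\sum_bG_{ab}$. For an RBM it equals $1$ at every temperature.

We use the following case of a theorem of Ding, Song and Sun [DSS23, Theorem 1.1]. In the ferromagnetic model on $H$, with arbitrary fields and with any other spins pinned,
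$$\mathbb E[\sigma_a\mid\sigma_b=1]-\mathbb E[\sigma_a\mid\sigma_b=-1]\le2G_{ab}.\tag{3}$$

**Proposition 5.6.** *Consider a ferromagnetic model with maximum degree $d$, width at most $\beta$ and latent susceptibility at most $\chi$. Let $r=\lceil2\beta\chi/\varepsilon\rceil$. Then every observed node has an $\varepsilon$-blanket of size at most $(d+1)^{r+1}$.*

*Proof.* For $x\in[-1,1]^n$, let $m_a(x)$ be the mean of $\sigma_a$ in the model on $H$ with fields $h_b+\sum_{v\in[n]}J_{bv}x_v$. Differentiating its log-partition function in $x_u$ and integrating back gives, for $x\in\{\pm1\}^n$,
$$f_u(x)=h_u+\sum_{v\in[n]}J_{uv}x_v+\frac12\int_{-1}^1\sum_{a\in H}J_{ua}\,m_a(x^{u\to t})\,dt,$$
where $x^{u\to t}$ is $x$ with coordinate $u$ set to $t$.

Fix a latent neighbor $a$ of $u$. Among the spheres of radii $1,\dots,r$ about $a$ in the latent subgraph, some sphere $U$ has $\sum_{b\in U}G_{ab}\le\chi/r\le\varepsilon/(2\beta)$. The mean of $\sigma_a$ given $\sigma_U$ depends on $x$ only through observed nodes within distance $r+1$ of $u$. Flipping the spins of $U$ one at a time and applying (3) and FKG shows that this mean varies by at most $\varepsilon/\beta$ over all values of $\sigma_U$.

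So $m_a$ varies by at most $\varepsilon/\beta$ once those observed coordinates are fixed. Since $\sum_aJ_{ua}\le\beta$, the other observed nodes within distance $r+1$ of $u$ form an $\varepsilon$-blanket. ∎

## 6 Relation to the Light Bulb Problem

In the light bulb problem with correlation $\rho$, we receive samples of $n$ uniform signs. One unknown pair has correlation $\rho$. The other signs are independent of this pair and of each other. The task is to find the pair.

**Proposition 6.1.** *Suppose that, for all $\alpha$ and $\beta$, the two-hop neighborhoods of $(\alpha,\beta)$-nondegenerate ferromagnetic RBMs with zero fields can be recovered in time $O_{\alpha,\beta}(n^c)$. Then the light bulb problem can be solved in time $O_\rho(n^c)$ for every $\rho\in(0,1)$, with the same success probability.*

*Proof.* Join a single latent node to $u$ and $v$ with weight $J=\operatorname{artanh}\sqrt\rho$, and set all fields to zero. This RBM is $(J,2J)$-nondegenerate. The spins $X_u$ and $X_v$ are uniform with correlation $\tanh^2J=\rho$, and the other observed spins are independent and uniform. Its samples are therefore an instance of the light bulb problem, and its two-hop neighborhoods identify the pair. ∎

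To our knowledge, $2\omega/3$ is the best exponent known for the light bulb problem that holds for every constant $\rho>0$ [KKK18, Alm19]. Theorem 5.2 attains this exponent for all nondegenerate ferromagnetic RBMs.
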